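# Bayesian Detection of Image Boundaries on a Pixel Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ghosal proved that a posterior distribution recovers an $\alpha$-smooth boundary in a noisy $d$-dimensional image at nearly the minimax rate $n^{-\alpha/(\alpha+d-1)}$, provided that the $n$ pixel locations are drawn independently. Digital images are recorded on a lattice, where the classical worst-case error is at least the pixel width $n^{-1/d}$. We extend their boundary contraction theorem to lattices, and also remove three of its conditions on the intensity model. If the lattice is placed by one random rigid motion, a single Gaussian series prior attains the rate $n^{-\alpha/(\alpha+d-1)}$, without a logarithmic factor, for all $\alpha>0$ and in every dimension. For convex regions with positive curvature a random shift suffices, and the rate $n^{-2/(d+1)}$ holds for every placement. No design allows faster rates. The main tool is a sampling inequality that bounds the volume between two boundaries by counts of lattice points, at scales far below one pixel.

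## 1. Introduction

A noisy image consists of intensities $Y_i$ observed at locations $X_i$ in a cube $T\subset\mathbb R^d$. Given the locations, the intensities are independent, and

$$Y_i\sim\begin{cases}f&\text{if }X_i\in\Gamma,\\ g&\text{if }X_i\notin\Gamma,\end{cases}\tag{1.1}$$

where the densities $f\ne g$ and the region $\Gamma$ are unknown. The aim is to recover the boundary of $\Gamma$. Error is measured by the volume of the symmetric difference.

For $\alpha$-smooth boundaries and random locations, the minimax rate is
$$r_n=n^{-\alpha/(\alpha+d-1)};$$
see [14, 17]. Li and Ghosal [15] gave a general posterior contraction theorem for star-shaped regions, and priors that adaptively attain $r_n$ up to logarithmic factors. Syring and Martin [19] obtained such rates for a Gibbs posterior, which needs no intensity model. Kim and Ohn [13] did so for a neural network estimator and piecewise smooth boundaries. In these three papers each pixel location is randomized independently of the others.

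That assumption matters. On a regular lattice, a flat piece of boundary can move between two rows of pixels without changing the law of the data. The worst-case error is then at least of order $n^{-1/d}$, however smooth the boundary is [14]. Hall and Raimondo [8, 9] showed that this obstruction is not typical in the plane. They studied randomly placed lines, and local linear approximation of smooth curves with an average error within a logarithmic factor of the optimum. Theirs is the closest earlier work that we know. It concerns second-order approximation in two dimensions, for which the benchmark is $n^{-2/3}$.

Our first contribution is a general contraction theorem that covers lattices as well as the designs of [15] (Theorem 3.1). Its tests compare pairs of pixels on opposite sides of the true boundary. As a result, the intensity model needs only a prior mass condition. The Hellinger continuity condition (A2), the tail condition (B2) and the ordering condition (C) of [15] are not used.

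Our second contribution is the optimal rate on lattices (Theorems 3.3 and 3.4). One prior attains $r_n$ for every $\alpha>0$ when the lattice is randomly rotated and shifted. For curved convex boundaries the rotation can be omitted, and for $\alpha=2$ so can the shift. On an $m\times m$ image, for example, the error is of order $m^{-2\alpha/(\alpha+1)}$. This approaches $m^{-2}$ for large $\alpha$, compared with the pixel width $m^{-1}$ and the second-order rate $m^{-4/3}$. The priors of [15] attain the same rates up to an arbitrarily small power of $n$ (Theorem 3.6).

Our third contribution is the sampling inequality behind these results (Theorem 4.1). With independent locations, pixel counts obey exponential inequalities, and a union bound handles all candidate boundaries. A lattice has only a fixed number of degrees of freedom, and this argument is not available. We reduce the problem to thin boxes attached to the true boundary, and count lattice points in them by Fourier analysis.

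Section 2 sets up the model, and Section 3 states the contraction results. Section 4 presents the sampling inequality. Proofs are in Section 5, and the Fourier estimates they use are in Section 6.

## 2. Model and notations

Let $d\ge2$, $D=d-1$ and $T=[-1/2,1/2]^d$. A continuous function $\gamma$ on the unit sphere $\mathbb S^D$ defines the star-shaped region
$$\Gamma_\gamma=\{0\}\cup\{\rho\omega\in T:\ \omega\in\mathbb S^D,\ 0<\rho\le\gamma(\omega)\}.$$
We write $\lambda$ for Lebesgue measure and $\lambda(\gamma,\gamma')=\lambda(\Gamma_\gamma\triangle\Gamma_{\gamma'})$. The true parameter is $(\gamma_0,f_0,g_0)$, and $\Gamma_0=\Gamma_{\gamma_0}$. Densities are taken with respect to a $\sigma$-finite measure on an arbitrary intensity space. We write $K$ for the Kullback–Leibler divergence and put $h^2=\int(\sqrt{f_0}-\sqrt{g_0})^2\in(0,2]$.

We use the $2d$ charts of the sphere obtained from $\omega(y)=(y,1)/|(y,1)|$, $y\in\mathbb R^D$, by moving the last coordinate and changing its sign. The images of $[-1,1]^D$ tile the sphere. Lebesgue measure in these charts defines a measure $|\cdot|$ on $\mathbb S^D$ that is comparable to surface measure.

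Fix $R\ge1$ and $0<\eta\le1/8$. The class $\mathcal C^\alpha$ consists of the functions with $\eta\le\gamma\le1/2-\eta$ whose $\alpha$-Hölder norm on $[-2,2]^D$ is at most $R$ in every chart. For $\alpha\ge2$, the class $\mathcal K^\alpha$ consists of the twice continuously differentiable $\gamma\in\mathcal C^\alpha$ for which $\Gamma_\gamma$ is convex, with Gaussian curvature at least $\eta$.

Put $m=n^{1/d}$. For a rotation $O$ and a shift $U\in[0,1]^d$, the *lattice design* is
$$\mathcal X=T\cap m^{-1}O(\mathbb Z^d+U).$$
It has $n(1+o(1))$ points. We consider four cases.

- **(I) Independent design.** The $n$ locations are independent, and either uniform on $T$ or uniform on their own grid cells, as in [15]. Here $\gamma_0\in\mathcal C^\alpha$ with $\alpha>0$.
- **(R) Randomly placed lattice.** $O$ and $U$ are independent and uniform. Here $\gamma_0\in\mathcal C^\alpha$ with $\alpha>0$.
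- **(S) Shifted lattice.** $O$ is fixed and $U$ is uniform. Here $\gamma_0\in\mathcal K^\alpha$ with $\alpha>2$.
- **(F) Fixed lattice.** $O$ and $U$ are arbitrary and fixed. Here $\gamma_0\in\mathcal K^2$ and $\alpha=2$.

The locations are always observed. Let $\mu(A)$ be the number of them in $A$. In cases (I), (R) and (S) we have $\mathrm E\mu(A)=n\lambda(A)$ for $A\subset T$.

Let $e_1,e_2,\dots$ be orthonormal spherical harmonics, ordered by degree. For an integer $s>D/2$ put $\|v\|_{H^s}^2=\sum_jj^{2s/D}\langle v,e_j\rangle^2$. This is equivalent to the usual Sobolev norm. The covering numbers of its unit ball satisfy [2]
$$\log N\big(x,\{\|v\|_{H^s}\le1\},\|\cdot\|_\infty\big)\lesssim x^{-D/s}.\tag{2.1}$$
Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, on the placement of the lattice, or on $\gamma_0$ within its class.

## 3. Posterior convergence

### 3.1. General theorem

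Let $\Pi$ be a prior under which $\gamma$ and $(f,g)$ are independent. The posterior is computed from the likelihood of (1.1). The prior, the true parameter and the nonrandom part of the placement may all depend on $n$. Given a sequence $\delta_n$, the only condition on the intensities is the following.

**(A)** For some constant $C$, the set of $(f,g)$ with
$$K(f_0,f)\vee K(g_0,g)\le C\delta_n,\qquad K(f_0,g)\vee K(g_0,f)\le C$$
has prior probability at least $e^{-Cn\delta_n}$.

For a fixed pair in a regular parametric family, (A) holds when the prior density is positive and continuous and $n\delta_n\gtrsim\log n$. This includes the Bernoulli, Gaussian, Poisson and exponential families of [15].

On lattices we need sieves of a particular shape. Put
$$\mathcal V_s(\epsilon)=\{v_1+v_2:\ \|v_1\|_{H^s}\le\epsilon(n\epsilon)^{s/D},\ \|v_2\|_\infty\le\epsilon\}.$$
By (2.1), the entropy of this set at radius $2\epsilon$ is $O(n\epsilon)$.

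**Theorem 3.1.** *Consider any of the four cases. Let $\delta_n\le\epsilon_n$ with $n\delta_n\to\infty$. Assume (A) and, for some constant $C\ge1$,*
$$\Pi(\gamma:\lambda(\gamma,\gamma_0)\le C\delta_n)\ge e^{-Cn\delta_n}.\tag{3.1}$$
*Suppose that for each $L\ge1$ there are a constant $C_L\ge1$ and Borel sets $\Sigma_n$ such that, for large $n$,*
$$\Pi(\gamma\notin\Sigma_n)\le e^{-Ln\delta_n},\tag{3.2}$$
$$\log N(C_L\epsilon_n,\Sigma_n,\|\cdot\|_\infty)\le C_Ln\epsilon_n.\tag{3.3}$$
*In the lattice cases, assume that $\delta_n\ge r_n$ and replace (3.3) by*
$$\Sigma_n-\gamma_0\subset C_L\mathcal V_s(\epsilon_n)\quad\text{for a fixed integer }s>D/2.\tag{3.4}$$
*In case (F), also replace $\lambda(\gamma,\gamma_0)$ in (3.1) by $\|\gamma-\gamma_0\|_\infty$. Then, for every $M_n\to\infty$,*
$$\mathrm E\,\Pi\big(\gamma:\lambda(\gamma,\gamma_0)\ge M_n\epsilon_n/h^2\ \big|\ X,Y\big)\to0.$$

**Remark 3.2.** Our $\epsilon_n$ corresponds to $\epsilon_n^2$ in [15, Theorem 3.1], and the separation constant there satisfies $c_{0,n}\le2h$. Case (I) therefore gives the boundary conclusion of that theorem without (A2), (B2) or (C). We ask for a sieve at each $L$, which the usual constructions provide.

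In cases (R) and (S) the expectation includes the placement. By Markov's inequality, contraction also holds conditionally on the lattice, outside a set of placements of vanishing probability. That set may depend on $\gamma_0$, so there is no conflict with the worst-case bound of [14].

### 3.2. Rate calculation using a Gaussian series prior

Let $Z_1,Z_2,\dots$ be independent standard normal variables. Independently, let $\Pi(J=j)=2^{1-j}$ for $j\ge2$. Define the prior by
$$\gamma=\sum_{j=1}^Jj^{-1/2-a_J}Z_je_j,\qquad a_J=\frac{\log n}{\log J}-1.\tag{3.5}$$
It depends on $n$, but not on $\alpha$, $R$, $\eta$ or the design.

**Theorem 3.3.** *Fix $f_0\ne g_0$, assume (A) with $\delta_n=r_n$, and use the prior (3.5). In each of the four cases, for every $M_n\to\infty$,*
$$\sup_{\gamma_0}\mathrm E\,\Pi\big(\gamma:\lambda(\gamma,\gamma_0)\ge M_nn^{-\alpha/(\alpha+d-1)}\ \big|\ X,Y\big)\to0,$$
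*where the supremum is over the class belonging to that case. The convergence is uniform in $O$ in case (S), and in $(O,U)$ in case (F).*

Adaptation without logarithmic loss is known in regular models; see, for example, [6]. The point of Theorem 3.3 is that passing to a lattice costs nothing in the rate. The matching lower bound is of a classical type [14]. We include a proof that covers arbitrary designs and the curved classes.

**Theorem 3.4.** *There is $c>0$ such that the following holds for large $n$. For every design with $\mathrm E\mu(T)\le2n$ whose law does not depend on the parameter, every known pair $(f_0,g_0)$, and every estimator $\widehat\Gamma$,*
$$\sup_{\gamma_0\in\mathcal C^\alpha}\mathrm P\big(\lambda(\widehat\Gamma\triangle\Gamma_0)\ge cr_n\big)\ge1/6.$$
*For $\alpha\ge2$ the same holds over $\mathcal K^\alpha$.*

**Remark 3.5.** The curvature assumption in (S) and (F) cannot simply be dropped, because of flat pieces parallel to the lattice.

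We do not obtain the rate $r_n$ for every placement when $\alpha>2$. Such a result would have arithmetic consequences. Suppose that $(x,x+G)$ contains no sum of two squares, and take $m=\lceil4\sqrt x\rceil$. All centred discs with squared radius in $m^{-2}(x,x+G)$ contain the same points of $m^{-1}\mathbb Z^2$. A uniform rate $r_n$ would thus force $G=O(x^{1/(\alpha+1)})$. For $\alpha>3$ this is stronger than the classical bound $O(x^{1/4})$ of [1].

### 3.3. The priors of Li and Ghosal

Two priors from [15] are the following.

- The series $\sum_{j\le J}Z_je_j$, with $J$ Poisson.
- For $d=2$, the centred Gaussian process with kernel $\exp\{-4a^2\sin^2\pi(x-x')\}$, with $a$ gamma distributed.

**Theorem 3.6.** *With either of these priors in place of (3.5), the conclusion of Theorem 3.3 holds at the rate $n^{\zeta}r_n$, for every $\zeta>0$.*

In particular, these posteriors locate the boundary to a vanishing fraction of a pixel, on average along the boundary, in all our lattice cases with $\alpha>1$.

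## 4. Pixel counts near the boundary

Below, $t_0\le\eta/4$ is a sufficiently small power of $2$, and $c_0,c_1\in(0,1)$ are sufficiently small. They depend only on $(d,\alpha,R,\eta)$. For a continuous function $u$ on the sphere, define
$$V^\pm(u)=\{\rho\omega:\ 0<\pm(\rho-\gamma_0(\omega))<u(\omega)\wedge t_0\},$$
$$\mathcal M(u)=\mu(V^+(u))\wedge\mu(V^-(u)),\qquad I(u)=\int(u_+\wedge t_0).$$
Thus $\mathcal M(u)$ is the number of disjoint pairs of pixels that can be formed across the true boundary within radial distance $u\wedge t_0$. Integration along rays gives
$$\lambda(V^\pm(u))\asymp I(u),\qquad\lambda(\gamma,\gamma_0)\lesssim I(|\gamma-\gamma_0|).\tag{4.1}$$

**Theorem 4.1 (Sampling inequality).** *Consider case (R), (S) or (F). Fix $A\ge1$ and an integer $s>D/2$, and let $\epsilon\ge r_n$. There is a random variable $Z\ge0$, determined by the lattice and $\gamma_0$, such that $\mathrm EZ\le C\epsilon$ and*
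$$I(|v|)\le\frac Cn\big\{\mathcal M(v-A\epsilon)+\mathcal M(-v-A\epsilon)\big\}+Z$$
*simultaneously for all continuous $v\in A\mathcal V_s(\epsilon)$. The constant $C$ depends only on $(d,\alpha,R,\eta,A,s)$.*

The proof uses local polynomial approximation, as do the sampling inequalities for scattered data in [18]. It also needs a bound on how often a thin box misses its share of lattice points.

A *window* is an open dyadic cube $Q\subset[-1,1]^D$ in one of the charts. Its two *boxes* at height $t$ are
$$B^\pm(Q,t)=\{\rho\omega(y):\ y\in Q,\ t/2<\pm(\rho-\gamma_0(y))<t\}.$$
Call $Q$ *deficient* at height $t$ if one of these boxes contains fewer than $c_0nt|Q|$ pixels. Let $\Delta(t,w)$ be the total measure of the deficient windows of side $w$.

**Lemma 4.2.** *Let $t\le t_0$ and $w\le c_1t^{1/\alpha}$. If $\alpha>1$, then in cases (R), (S) and (F), for each fixed $q>d$,*
$$\mathrm E\Delta(t,w)\lesssim(ntw^D)^{-1}+(mw)^{-q}.$$
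*If $\alpha\le1$ and $\gamma_0\in\mathcal C^\alpha$, then $\Delta(t,w)\lesssim(ntw^D)^{-1}$ for every lattice.*

Summing $t\,\mathrm E\Delta(t,w)$ over dyadic heights with $w$ fixed would lose a logarithm. We avoid this by letting the windows grow slowly with the height.

For a fixed lattice we also need an upper bound on counts.

**Lemma 4.3.** *In case (F), $\mu\{\rho\omega:|\rho-\gamma_0(\omega)|\le t\}\lesssim nt$ for all $t\ge n^{-2/(d+1)}$.*

## 5. Proofs

**Proof of Theorem 3.1.** We follow the prior mass and testing scheme [7], with the square-root device of Walker [20]. Write $\theta=(\gamma,f,g)$, and let $\Lambda_\theta$ be its likelihood ratio against the truth. Since (3.4) implies (3.3) with a larger $C_L$, we may use (3.3) in all cases.

*Step 1: The denominator.* Let $B$ be the product of the sets in (A) and (3.1), and let $\Pi_B$ be the prior conditioned on $B$. Then $-\log\Pi(B)\lesssim n\delta_n$. For $\theta\in B$,
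$$\mathrm E\log\Lambda_\theta^{-1}\lesssim\delta_n\mathrm E\mu(T)+\mathrm E\mu(\Gamma_\gamma\triangle\Gamma_0)\lesssim n\delta_n,$$
where case (F) uses Lemma 4.3. Since $\mathrm E(\log\Lambda_\theta)_+\le\mathrm E\Lambda_\theta\le1$, we also have $\mathrm E(\log\Lambda_\theta^{-1})_+\lesssim n\delta_n$. By Jensen's inequality,
$$\int\Lambda_\theta\,d\Pi\ge\Pi(B)\exp\Big\{-\int(\log\Lambda_\theta^{-1})_+\,d\Pi_B\Big\}.$$
Markov's inequality shows that, for large $L$, the event
$$\Omega_n=\Big\{\int\Lambda_\theta\,d\Pi\ge e^{-Ln\delta_n/2}\Big\}$$
has probability at least $1-C'/L$, with $C'$ independent of $L$. Fix such an $L$. By (3.2),
$$\mathrm E[\Pi(\Sigma_n^c\mid X,Y)1_{\Omega_n}]\le e^{-Ln\delta_n/2}\to0.$$

*Step 2: Counting pairs.* Put $A=2C_L$ and $x_n=M_n\epsilon_n/h^2$, so that $x_n/\epsilon_n\to\infty$. Cover $\{\gamma\in\Sigma_n:\lambda(\gamma,\gamma_0)\ge x_n\}$ by at most $e^{C_Ln\epsilon_n}$ uniform balls $\mathcal B_j$ of radius $A\epsilon_n$, with centres $\gamma_j$ in that set. For $v_j=\gamma_j-\gamma_0$, (4.1) gives $I(|v_j|)\gtrsim x_n$. We claim that for some $c>0$, with probability tending to one,
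$$\max_{\sigma=\pm1}\mathcal M(\sigma v_j-A\epsilon_n)\ge cnx_n\quad\text{for all }j.\tag{5.1}$$

For lattices this follows from Theorem 4.1, because $Z/x_n\to0$ in probability.

In case (I), for large $n$, one sign satisfies $I(\sigma v_j-A\epsilon_n)\gtrsim x_n$. Both sets $V=V^\pm(\sigma v_j-A\epsilon_n)$ then have volume $\gtrsim x_n$. Chernoff's inequality gives $\mathrm P(\mu(V)\le n\lambda(V)/2)\le e^{-n\lambda(V)/8}$, and a union bound proves (5.1).

*Step 3: Tests.* Condition on a design satisfying (5.1). For a given $j$, let $u=\sigma v_j-A\epsilon_n$ with the maximizing sign. Form $\mathcal M(u)$ disjoint pairs, each with one pixel in $V^-(u)$ and one in $V^+(u)$. Under the truth, the intensities $(Y,Y')$ of a pair have law $f_0\otimes g_0$.

If $\gamma\in\mathcal B_j$, then $\sigma(\gamma-\gamma_0)\ge u$. Hence $V^+(u)\cup V^-(u)$ lies inside $\Gamma_\gamma$ when $\sigma=1$, and outside it when $\sigma=-1$. Under such a $\gamma$, the two intensities of a pair have the same law, whatever $f$ and $g$ are.

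Put $\varphi=(f_0-g_0)/(f_0+g_0)$, with $0/0=0$, and define
$$z=\frac{\varphi(Y)-\varphi(Y')}8,\qquad\mathcal E_j=\prod_{\text{pairs}}(1+z).$$
Then $\mathrm E_\theta(\mathcal E_j\mid X)=1$ whenever $\gamma\in\mathcal B_j$.

Let $\chi=\int(f_0-g_0)^2/(f_0+g_0)\ge h^2$. Under the truth, $\mathrm Ez=\chi/8$ and $\mathrm Ez^2\le\chi/32$. Since $|z|\le1/4$, we have $(1+z)^{-1}\le1-z+4z^2/3$, whose expectation is at most $1-\chi/12$. Therefore $\mathrm E(\mathcal E_j^{-1}\mid X)\le e^{-h^2\mathcal M(u)/12}$. For $R_j=\int_{\gamma\in\mathcal B_j}\Lambda_\theta\,d\Pi$, the Cauchy–Schwarz inequality gives
$$\mathrm E(R_j^{1/2}\mid X)\le\big\{\mathrm E(R_j\mathcal E_j\mid X)\,\mathrm E(\mathcal E_j^{-1}\mid X)\big\}^{1/2}\le e^{-cM_nn\epsilon_n/24}.$$

*Step 4: Conclusion.* A probability is at most its square root. On $\Omega_n$, the posterior mass of $\bigcup_j\mathcal B_j$ is therefore at most $e^{Ln\delta_n/4}\sum_jR_j^{1/2}$. Given a design satisfying (5.1), this has expectation at most
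$$\exp\{(L/4+C_L-cM_n/24)\,n\epsilon_n\}\to0.$$
The expectation in the theorem thus has limit superior at most $C'/L$. Let $L\to\infty$. $\square$

**Proof of Theorem 3.3.** We verify the conditions of Theorem 3.1 with $\delta_n=\epsilon_n=r_n$. Note that $r_n=(nr_n)^{-\alpha/D}$. Fix an integer $s\ge\alpha+D/2$ and put $b_J=(J/n)J^{s/D-1/2}$.

The sequence $a_J$ decreases and satisfies $J^{-a_J}=J/n$. Moreover $a_J\le\alpha/D$ when $J\ge nr_n$. For such $J$, it follows that
$$j^{-1/2-a_{J'}}\le b_Jj^{-s/D}\qquad\text{whenever }j\le J'\le J.\tag{5.2}$$

*Approximation.* By Jackson's theorem on the sphere [5], there are $G_l\in\operatorname{span}(e_1,\dots,e_{2^l})$ with $\|G_l-\gamma_0\|_\infty\lesssim2^{-l\alpha/D}$. Let $J_0=\lceil nr_n\rceil$, and take $G=G_l$ with $2^l\le J_0<2^{l+1}$. Write $\mathbb H$ for the reproducing kernel Hilbert space of (3.5) given $J=J_0$. Summing the norms of the successive differences of the $G_l$ gives
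$$\|G-\gamma_0\|_\infty\lesssim r_n,\qquad\|G\|_{\mathbb H}\lesssim J_0^{1/2},\qquad\|G\|_{H^s}\lesssim r_nJ_0^{s/D}.\tag{5.3}$$
In particular, $\gamma_0\in C\mathcal V_s(r_n)$.

*Prior mass.* Let $W=\sum_{j\ge1}j^{-s/D}Z_je_j$. By Li and Linde [16], an entropy bound $O(x^{-p})$ with $p<2$ for the unit ball of the reproducing kernel Hilbert space implies a small ball exponent $O(x^{-2p/(2-p)})$. Hence (2.1) gives
$$-\log\mathrm P(\|W\|_\infty\le x)\lesssim x^{-1/(s/D-1/2)},\qquad0<x\le1.$$
By (5.2) and Anderson's inequality,
$$\Pi(\|\gamma\|_\infty\le J_0/n\mid J=J_0)\ge\mathrm P(b_{J_0}\|W\|_\infty\le J_0/n)\ge e^{-CJ_0}.$$
By the Cameron–Martin inequality, recentring this ball at $G$ costs at most a factor $e^{-\|G\|_{\mathbb H}^2/2}$. Together with (5.3) and $\Pi(J=J_0)=2^{1-J_0}$, this proves (3.1) for the uniform norm, and hence for $\lambda$.

*Sieve.* Put $J_1=\lceil4Lnr_n\rceil$. For large $n$, the event
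$$J\le J_1,\qquad\sum_{j\le J_1}Z_j^2\le5J_1$$
fails with probability at most $2^{1-J_1}+e^{-J_1}\le e^{-Lnr_n}$. On this event, (5.2) gives
$$\|\gamma\|_{H^s}\le b_{J_1}(5J_1)^{1/2}\le C_Lr_n(nr_n)^{s/D}.$$
Take this Sobolev ball as $\Sigma_n$. With (5.3), we obtain (3.2), (3.4) and therefore (3.3).

Uniformity follows because Theorem 3.1 allows arbitrary sequences of true boundaries and fixed placements. $\square$

**Proof of Theorem 3.4.** Let $w$ be dyadic and $t=c'w^\alpha$. In each window of side $w$ in one chart, place a rescaled copy of a fixed smooth nonnegative bump, with height $t$. If $c'$ is small, adding any collection of these bumps to a constant $\rho_0\in[1/5,1/4]$ gives a member of $\mathcal C^\alpha$. For $\alpha\ge2$ it gives a member of $\mathcal K^\alpha$. The regions added by the bumps are disjoint, and each has volume $\asymp tw^D$.

By the pigeonhole principle, choose $\rho_0$ so that the shell $\rho_0<|x|\le\rho_0+t$ contains $O(nt)$ pixels in expectation. At least half of the bumps then contain $O(ntw^D)$ pixels in expectation. Keep only these, and choose $w\asymp n^{-1/(\alpha+D)}$ so that this expectation is at most $1/2$. By Markov's inequality, with probability at least $1/3$, at least a quarter of the retained bumps contain no pixel.

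Include each retained bump according to an independent fair coin. Given the data, the coins of the empty bumps are still independent and fair. On each such bump, $\widehat\Gamma$ errs on at least half of the volume for at least one value of the coin. With conditional probability at least $1/2$, it does so on at least half of the empty bumps. The total error is then $\gtrsim t\asymp r_n$. $\square$

**Proof of Theorem 3.6.** Take $\delta_n=r_n\log^2n$ and $\epsilon_n=n^{\zeta/2}\delta_n$. We first check (3.1) for the uniform norm.

For the series prior, take $J=\lceil nr_n\rceil$ and require each coefficient to lie within $n^{-3}$ of that of $G$ in (5.3). This has prior probability at least $e^{-CJ\log n}$, and it suffices because $\|e_j\|_\infty\lesssim j^{1/2}$.

For the Gaussian process, Lemmas 4.4 and 4.6 of [15] give an approximant with error $O(a^{-\alpha})$ and squared Hilbert norm $O(a)$, and a small ball exponent $O(a\log^2(a/x))$ at radius $x$. Integrating over $a\in[nr_n,2nr_n]$ gives (3.1).

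For the sieve, let $S$ denote $J$ or $1\vee a$, respectively. This variable has an exponential tail, and
$$\mathrm E(\|\gamma\|_{H^s}^2\mid S)\lesssim S^{2s/D+1}.$$
For the process, this follows by differentiating the kernel $2s$ times on the diagonal. By Gaussian concentration, outside a set of prior probability $e^{-Ln\delta_n}$,
$$\|\gamma\|_{H^s}\le C_Ln(n\delta_n)^{s/D}.$$
For $s\ge4D/\zeta$, the right side is at most $C_L\epsilon_n(n\epsilon_n)^{s/D}$. Taking also $s\ge\alpha+D/2$ and using (5.3), we obtain (3.4). Theorem 3.1 applies. $\square$

**Proof of Theorem 4.1.** If $\alpha>1$ and $\epsilon\ge1/m$, regard $\gamma_0$ as $1$-Hölder and replace $\alpha$ by $1$. We may therefore assume that $\alpha\le1$ or $\epsilon\le1/m$. Put
$$\kappa=(n\epsilon)^{1/D},\qquad\beta=\min\{1/\alpha,1/(4s)\}.$$
Since $\epsilon\ge r_n$, we have $\kappa^{-1}\le\epsilon^{1/\alpha}$. If $\alpha>1$, we also have $\kappa\le m$.

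By equivalence of norms on polynomials, there is a power of two $c_2\le c_1$ with the following property. If $P$ has degree less than $s$, then any cube of side $\ell$ has a dyadic subcube of side $c_2\ell$ on which $P$ has constant sign and $|P|$ is at least half its supremum over the cube.

For each dyadic $t\in[A\epsilon,t_0]$, let $\ell_t$ be the largest power of two not exceeding $\kappa^{-1}(t/\epsilon)^\beta$, and put $w_t=c_2\ell_t$. Then $\ell_t\le t^{1/\alpha}$, so Lemma 4.2 applies to $(t,w_t)$.

Write $v=v_1+v_2$, with $\|v_1\|_{H^s}\le A\epsilon\kappa^s$ and $\|v_2\|_\infty\le A\epsilon$. On each window $Q'$ of side $\ell_t$, the Bramble–Hilbert lemma [4] gives a polynomial $P$ of degree less than $s$ with
$$\sup_{Q'}|v_1-P|^2\lesssim\ell_t^{2s-D}\int_{Q'}|\nabla^sv_1|^2.$$
Call $Q'$ *rough* if the left side exceeds $t^2$. The total measure of the rough windows is
$$\lesssim t^{-2}\ell_t^{2s}\|v_1\|_{H^s}^2\lesssim(\epsilon/t)^{2-2s\beta}\le(\epsilon/t)^{3/2}.$$

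Suppose that $Q'$ is not rough and contains a point where $|v|>10t$. Since $|v-P|\le2t$ on $Q'$, we have $\sup_{Q'}|P|>8t$. So there are a subwindow $Q$ of side $w_t$ and a sign $\sigma$ with $\sigma P\ge4t$ on $Q$. On $Q$ we have $\sigma v-A\epsilon\ge t$, and therefore
$$B^\pm(Q,t)\subset V^\pm(\sigma v-A\epsilon).\tag{5.4}$$
Select one such $Q$ in each such $Q'$. Let $\mathcal Q_t$ be the set of selected windows that are not deficient. Then
$$\big|\{|v|>10t\}\big|\lesssim(\epsilon/t)^{3/2}+\Delta(t,w_t)+\sum_{Q\in\mathcal Q_t}|Q|.\tag{5.5}$$

Boxes belonging to different pairs $(Q,t)$ are disjoint. Summing (5.4) separately for each sign $\sigma$ gives
$$c_0n\sum_tt\sum_{Q\in\mathcal Q_t}|Q|\le\mathcal M(v-A\epsilon)+\mathcal M(-v-A\epsilon).\tag{5.6}$$
Pointwise,
$$|v|\wedge t_0\le20A\epsilon+20\sum_tt\,1\{|v|>10t\}.$$
Integrating this and using (5.5) and (5.6) proves the inequality, with
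$$Z=C\epsilon+C\sum_tt\,\Delta(t,w_t).$$

It remains to bound $\mathrm EZ$. We have $ntw_t^D\asymp(t/\epsilon)^{1+\beta D}$, and $mw_t\gtrsim(t/\epsilon)^\beta$ when $\alpha>1$. Lemma 4.2 with $q\beta\ge2$ gives
$$\mathrm EZ\lesssim\epsilon+\epsilon\sum_t\big\{(\epsilon/t)^{\beta D}+\epsilon/t\big\}\lesssim\epsilon.\qquad\square$$

**Proof of Lemma 4.2.** Let $y_Q$ be the centre of $Q$, and let $P_Q$ be the Taylor polynomial of $\gamma_0$ at $y_Q$ of degree $\lceil\alpha\rceil-1$. For small $c_1$ we have $|P_Q-\gamma_0|\le t/8$ on $Q$.

Given smooth probability densities $\psi_1$ on $\mathbb R^D$ and $\psi_2$ on $\mathbb R$, let $F_Q$ be the density of the random point
$$(P_Q(y)+t\tau)\,\omega(y),\qquad y=y_Q+wz,\quad(z,\tau)\sim\psi_1\otimes\psi_2.\tag{5.7}$$
This map is injective, with Jacobian $\asymp tw^D$. Take $\psi_1$ supported in $(-1/2,1/2)^D$ and $\psi_2$ supported in $\pm(5/8,7/8)$. Then $F_Q$ is smooth, is supported in $B^\pm(Q,t)$, and is $O((tw^D)^{-1})$.

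With $\widehat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$, Poisson summation gives
$$S_Q:=\frac1n\sum_{x\in\mathcal X}F_Q(x)=1+\sum_{k\in\mathbb Z^d\setminus\{0\}}\widehat F_Q(mOk)\,e^{2\pi ik\cdot U}.\tag{5.8}$$
If $S_Q\ge1/2$, the box contains at least $c_0nt|Q|$ pixels.

When $U$ is uniform we use Parseval's identity, as Kendall [12] did, and obtain
$$\mathrm P(S_Q<1/2\mid O)\le4\sum_{k\ne0}|\widehat F_Q(mOk)|^2.$$
For every $U$ we also have
$$1\{S_Q<1/2\}\le2\sum_{k\ne0}|\widehat F_Q(mOk)|.$$

Let $\alpha>1$. Use the first bound in cases (R) and (S), and the second in case (F). Parts (a), (b) and (c) of Proposition 6.1 apply, respectively. There are $O(j^D)$ vectors $k$ with $\|k\|_\infty=j$, so
$$\mathrm E\Delta(t,w)\lesssim\sum_{j\ge1}j^D\big\{(mwj)^{-D}(1+mtj)^{-2}+(mwj)^{-q}\big\}\lesssim\frac1{mt(mw)^D}+(mw)^{-q}.\tag{5.9}$$

For $\alpha\le1$, the second bound and Proposition 6.1(d) give
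$$\Delta(t,w)\lesssim\sum_{j\ge1}j^D(mtj)^{-1}(1+mwj)^{-d}\lesssim\frac1{mt(mw)^D}.$$
Finally, $mt(mw)^D=ntw^D$. $\square$

**Proof of Lemma 4.3.** We may assume that $t\le t_0$. Take a dyadic $w\le c_1\sqrt t$ with $w\asymp\sqrt t$. In (5.7), choose $\psi_1$ positive on $[-1/2,1/2]^D$ and $\psi_2$ positive on $[-9/8,9/8]$, with supports in $(-1,1)^D$ and $(-2,2)$.

The part of the tube over the closure of $Q$ then contains $O(nt|Q|S_Q)$ pixels. By (5.8), Proposition 6.1(c) and the summation in (5.9),
$$\sum_Q|Q|S_Q\lesssim1+(ntw^D)^{-1}+(mw)^{-q}.$$
The right side is bounded when $t\ge n^{-2/(d+1)}$. $\square$

## 6. Fourier transforms of thin curved boxes

The estimates below adapt two classical methods. One is stationary phase for convex bodies, as in Hlawka [10]. The other is decay of spherical averages, as in Brandolini, Hofmann and Iosevich [3]. We need versions that are uniform in both dimensions of the box.

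We repeatedly use the nonstationary phase bound [11, Theorem 7.7.1]. Let $u$ be smooth and supported in a fixed compact set. Let $\phi$ be real, with $|\nabla\phi|\ge c$ and with bounded derivatives of orders $1,\dots,q+1$ on the support of $u$. Then
$$\Big|\int ue^{i\Lambda\phi}\Big|\lesssim\|u\|_{C^q}(1+|\Lambda|)^{-q}.\tag{6.1}$$

**Proposition 6.1.** *Let $F_Q$ be defined by (5.7), with fixed $\psi_1,\psi_2$ supported in $(-1,1)^D$ and $(-2,2)$. Let $t\le t_0$ and $w\le c_1t^{1/\alpha}$. For fixed $q>d$ and $\xi\ne0$, put*
$$H(\xi)=(w|\xi|)^{-D}(1+t|\xi|)^{-2}+(w|\xi|)^{-q}.$$
*The following bounds hold, with sums taken over all windows of side $w$.*

*(a) If $\gamma_0\in\mathcal C^\alpha$ and $\alpha>1$, the average of $|\widehat F_Q|^2$ over the sphere of radius $|\xi|$ is $\lesssim H(\xi)$.*

*(b) If $\gamma_0\in\mathcal K^\alpha$ and $\alpha>2$, then $\sum_Q|Q|\,|\widehat F_Q(\xi)|^2\lesssim H(\xi)$.*

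*(c) If $\gamma_0\in\mathcal K^2$ and $\alpha=2$, then $\sum_Q|Q|\,|\widehat F_Q(\xi)|\lesssim H(\xi)$.*

*(d) If $\gamma_0\in\mathcal C^\alpha$ and $\alpha\le1$, then $\sum_Q|Q|\,|\widehat F_Q(\xi)|\lesssim(t|\xi|)^{-1}(1+w|\xi|)^{-d}$.*

**Proof.** Throughout, $y=y_Q+wz$. Both $t$ and $w$ can be made small by the choice of $t_0$.

*Preliminary bounds for $\alpha>1$.* Put $\Phi(y)=P_Q(y)\omega(y)$. The coefficients of $P_Q$ are bounded, so the derivatives of $\Phi$ of every order are bounded uniformly in $Q$. At $y_Q$, the vectors
$$\partial_i\Phi=(\partial_i\gamma_0)\omega+\gamma_0\partial_i\omega$$
form a uniformly nondegenerate basis of the tangent space of $\partial\Gamma_0$. The unit normal $\mathbf n_Q$ there satisfies $|\mathbf n_Q\cdot\omega(y_Q)|\gtrsim1$, because $\gamma_0\ge\eta$ and $\nabla\gamma_0$ is bounded.

Let $\vartheta=\vartheta_Q(\xi)\in[0,\pi/2]$ be the angle between the lines spanned by $\xi$ and $\mathbf n_Q$. Then $|\nabla(\xi\cdot\Phi)(y_Q)|\asymp|\xi|\vartheta$. Fix a small $\vartheta_0\le\pi/8$ such that $|\xi\cdot\omega(y)|\gtrsim|\xi|$ whenever $\vartheta\le2\vartheta_0$.

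If $\vartheta\ge\vartheta_0$, fix $\tau$ and apply (6.1) in $z$ to the phase $\xi\cdot(\Phi+t\tau\omega)(y)/(w|\xi|)$. Its gradient has length at least $c\vartheta_0-C(w+t)\gtrsim1$. Hence
$$|\widehat F_Q(\xi)|\lesssim(1+w|\xi|)^{-q}.\tag{6.2}$$
These directions account for the second term of $H$ in (a)–(c).

If $\vartheta\le2\vartheta_0$, integrate first in $\tau$:
$$\widehat F_Q(\xi)=\int u_\xi(z)e^{-2\pi i\xi\cdot\Phi(y)}dz,\qquad u_\xi(z)=\psi_1(z)\,\widehat\psi_2(t\xi\cdot\omega(y)).\tag{6.3}$$
Since $\widehat\psi_2$ is a Schwartz function, $u_\xi$ and all its derivatives in $z$ and in $\xi/|\xi|$ are $O((1+t|\xi|)^{-D-2})$.

Suppose that $C_1w\le\vartheta\le\vartheta_0$, with $C_1$ large. Then the phase $\xi\cdot\Phi(y)/(w|\xi|\vartheta)$ satisfies the conditions of (6.1), and
$$|\widehat F_Q(\xi)|\lesssim(1+t|\xi|)^{-D-2}(1+w|\xi|\vartheta)^{-d}.\tag{6.4}$$

*(a)* Insert a smooth nonnegative cutoff in the direction of $\xi$ that equals $1$ for $\vartheta\le\vartheta_0$ and $0$ for $\vartheta\ge2\vartheta_0$. Expand the square of (6.3), and integrate first over the direction.

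The chord $\Phi(y)-\Phi(y')$ has length $\asymp w|z-z'|$. Its direction $e$ is within $O(w)$ of $\mathbf n_Q^\perp$. On the support of the cutoff, the spherical gradient of $e\cdot\xi/|\xi|$ therefore has length at least $1/2$. By (6.1), applied in local coordinates on the sphere, the contribution is
$$\lesssim(1+t|\xi|)^{-2}\iint_{[-1,1]^{2D}}(1+w|\xi||z-z'|)^{-d}\,dz\,dz'\lesssim(1+t|\xi|)^{-2}(w|\xi|)^{-D}.$$
Together with (6.2), this proves (a).

*(b) and (c).* The Gauss map of $\partial\Gamma_0$ is injective and Lipschitz, with Jacobian at least $\eta$. Hence
$$\sum_{Q:\ \vartheta_Q(\xi)\le x}|Q|\lesssim x^D\qquad\text{for }x\ge w.\tag{6.5}$$
Split the range $C_1w\le\vartheta\le\vartheta_0$ dyadically. By (6.4) and (6.5), its contribution to either sum is
$$\lesssim(1+t|\xi|)^{-2}\sum_{x\text{ dyadic}}x^D(1+w|\xi|x)^{-d}\lesssim(1+t|\xi|)^{-2}(w|\xi|)^{-D}.$$
It remains to treat the windows with $\vartheta\le C_1w$, whose total measure is $O(w^D)$.

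In (c) we have $w^2\le t$, so $w^D\le(w|\xi|)^{-D}(t|\xi|)^D$. The bound on $u_\xi$ then suffices.

In (b), $P_Q$ has degree at least two. Consider
$$\phi(z)=\frac{\xi\cdot(\Phi(y)-\Phi(y_Q))}{w^2|\xi|}.$$
Its derivatives are bounded. Its Hessian is within $O(w)$ of plus or minus the second fundamental form of $\partial\Gamma_0$ at $y_Q$. That form is uniformly definite, because the principal curvatures are nonnegative and bounded, with product at least $\eta$.

Expand the square of (6.3) and write $z'=z+v$. The phase $(\phi(z+v)-\phi(z))/|v|$ satisfies the conditions of (6.1) in $z$. Thus
$$|\widehat F_Q(\xi)|^2\lesssim(1+t|\xi|)^{-2}\int_{\mathbb R^D}(1+w^2|\xi||v|)^{-d}dv\lesssim(1+t|\xi|)^{-2}(w^2|\xi|)^{-D}.$$
Multiplying by $w^D$ proves (b).

*(d)* Now $P_Q$ is constant and $w\le t$. Put $\Lambda=w|\xi|+t|\xi\cdot\omega(y_Q)|$. All derivatives of positive order of the phase $(P_Q+t\tau)\,\xi\cdot\omega(y)$ in $(z,\tau)$ are $O(\Lambda)$.

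Its $z$-gradient is comparable to $w$ times the component of $\xi$ orthogonal to $\omega(y)$. Its $\tau$-derivative is $t\xi\cdot\omega(y)$. Since $w\le t$ and $|\omega(y)-\omega(y_Q)|\lesssim w$, the full gradient has length $\gtrsim\Lambda$. By (6.1),
$$|\widehat F_Q(\xi)|\lesssim(1+w|\xi|)^{-d-1}(1+t|\xi\cdot\omega(y_Q)|)^{-2}.$$
The windows with $|\xi\cdot\omega(y_Q)|\le x|\xi|$ have total measure $O(x+w)$. Consequently
$$\sum_Q|Q|\,(1+t|\xi\cdot\omega(y_Q)|)^{-2}\lesssim w+\frac1{t|\xi|}\le\frac{1+w|\xi|}{t|\xi|},$$
and (d) follows. $\square$
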